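# CHOOSING WHICH CONSTRAINTS TO DUALIZE: LOWER BOUNDS FOR PARTIAL LAGRANGEAN METHODS

Claude

*Autonomous unpublished manuscript*

**Summary.** A convex program can be dualized with respect to any subset of its constraints. This study asks how much a dual method can gain by choosing the subset afresh in every subproblem.

We consider stable programs with $m$ constraints, scaled so that the constraint functions and the stability constant are bounded by 1. A method solves $T$ Lagrangean subproblems, each keeping at most $k$ constraints exactly, and outputs a convex combination of their solutions. For $1\le k<m$ and $T\le\frac14(m-k)\sqrt{k/m}$, the least worst-case error of a deterministic method is, within absolute constant factors,
$$\min\Big\{1,\ \frac1T+\sqrt{\frac{(1-k/m)\ln(m/k)}{T}}\Big\}.$$
Randomization does not improve this order when $k\le m/2$, $m$ is large and $T\le\frac14m^{3/10}$. For errors $\varepsilon\le(6m)^{-6}$, deterministic methods need $\Theta((m-k)\ln(1/\varepsilon))$ subproblems, which is the same order as with a fixed subset.

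**Contents.** 1. Introduction. 2. Main results. 3. Proofs for deterministic methods. 4. Proof for randomized methods. 5. Proof of the high-accuracy theorem. 6. Relations to previous results. 7. Questions for further research.

## 1. Introduction

**1.1. Objective.** Geoffrion [7, §§1.2, 6.1] stresses that each constraint of a convex program may either receive a multiplier or be kept in the subproblem. He advises keeping those whose violation cannot be tolerated [7, §7.3]. His treatment of primal recovery assumes that this choice is made once.

A method could instead revise the choice after every subproblem, keeping whichever constraints are currently troublesome. Our aim is to find out how far this freedom can improve a dual method. The lower bounds allow *every* subset of at most $k$ constraints to be kept at unit cost. They therefore apply to any smaller family of tractable subsets.

**1.2. The program and its subproblems.** The program is

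$$\text{(P)}\qquad \text{Minimize } f(x)\quad\text{subject to } x\in X,\ g(x)\le0,$$

where $X$ is a compact convex set in a Euclidean space and $f,g_1,\dots,g_m$ are continuous and convex on $X$. Its optimal value with right-hand side $y$ is $v(y)$.

A *call* specifies a set $S$ of at most $k$ indices and a vector $u\ge0$ that vanishes on $S$. It is answered by an optimal solution of

$$\text{(L)}\qquad \text{Minimize } f(x)+u\cdot g(x)\quad\text{subject to } x\in X,\ g_i(x)\le0\ (i\in S).$$

By weak duality, the optimal value of (L) is at most $v(0)$.

**1.3. Preview of results.** Section 2 defines the normalized class of programs and states five theorems about it.

Theorems 1–3 concern deterministic methods at moderate accuracy. To see their content, fix the fraction $q=1-k/m\in(0,1)$ and a small error $\varepsilon$, and let $m$ grow. A fixed subset requires on the order of $\varepsilon^{-2}\ln m$ calls. A changing subset requires on the order of
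$$\frac1\varepsilon+\frac{q\ln(m/k)}{\varepsilon^2}$$
calls. Thus the dependence on $m$ disappears, and for small $q$ the second term carries a factor $q^2$. The exponent 2 survives, whatever fixed fraction of the constraints is kept.

Theorem 4 gives a lower bound for randomized methods when $m$ is large and $T\le q^2m^{3/10}$. Its order is sharp for $k\le m/2$. Theorem 5 shows that, for deterministic methods, the advantage of changing the subset disappears at high accuracy.

Sections 3–5 contain the proofs, and §6 discusses earlier work.

**1.4. Notation.** Throughout, $r=m-k$ and $q=r/m$. For $1\le k<m$,
$$\Lambda(m,k)=(1-k/m)\ln(m/k).$$
The complement of $S$ is $D$, so $|D|\ge r$. We write $\theta(I)=\sum_{i\in I}\theta_i$, use $\circ$ for the coordinatewise product, and put $a^\pm=\max\{\pm a,0\}$.

## 2. Main results

**2.1. Definitions.** Put $\operatorname{viol}(x)=\max\{0,g_1(x),\dots,g_m(x)\}$.

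DEFINITION 1. The class $\mathcal P_m$ consists of the feasible programs (P) such that $|g_i|\le1$ on $X$ for all $i$, and
$$f(x)\ge v(0)-\operatorname{viol}(x)\qquad(x\in X).\tag{1}$$

Condition (1) says that $v(0)-v(\xi,\dots,\xi)\le\xi$ for $\xi>0$. This is Geoffrion's one-dimensional stability test [7, §2.2] with constant 1. Every stable program of the kind described in §1.2 enters $\mathcal P_m$ after $f$ and $g$ are scaled.

DEFINITION 2. An *oracle* assigns an optimal solution of (L) to each call. A *method* makes $T$ successive calls and sees $f$ and $g$ at each answer. It then outputs a convex combination $\bar x$ of the answers. Its *error* is $\max\{f(\bar x)-v(0),\operatorname{viol}(\bar x)\}$.

DEFINITION 3. $E(m,k,T)$ is the infimum, over deterministic methods, of the worst error over $\mathcal P_m$ and all oracles. $R(m,k,T)$ is the corresponding infimum of the worst expected error over randomized methods.

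A call with $u=0$ shows that $R\le E\le1$.

Every hard program below is a linear program in the variables $x=(x_0,y)\in\mathbb R^{1+m}$, with $f(x)=x_0$ and $g(x)=y$. Seeing $x$ itself therefore adds no information. In the deterministic lower bounds we assume, without loss of generality, that no call is repeated. The answers given in one run can then be extended to an oracle.

**2.2. Moderate accuracy.**

THEOREM 1 (Upper bound). *For $1\le k<m$ and $T\ge1$,*
$$E(m,k,T)\le\frac2T+4\sqrt{\Lambda(m,k)/T}.$$

The method uses exponential weights as multipliers and keeps the $k$ heaviest constraints.

THEOREM 2 (Lower bound). *Let $k\ge0$, $T\ge1$ and $K=k+2T<m$. Put*
$$\varepsilon=\tfrac14\min\Big\{1-K/m,\ \sqrt{\Lambda(m,K)/T}\Big\}.$$
*For every deterministic method there are a linear program in $\mathcal P_m$ and an oracle such that each call has optimal value at most $v(0)-\varepsilon/2$, and the output has violation at least $\varepsilon$.*

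So the method obtains neither a good primal solution nor a good Lagrangean bound.

THEOREM 3 (Exact order). *Let $1\le k<m$ and $1\le T\le\frac r4\sqrt{k/m}$. Put $e=\min\{1,\ 1/T+\sqrt{\Lambda(m,k)/T}\}$. Then*
$$e/18\le E(m,k,T)\le4e.$$

For comparison, suppose that the same $k$ constraints are kept in every call. They might vanish identically, so the least worst-case error is $E(r,0,T)$. By Theorem 2 this is at least a constant times $\sqrt{(\ln r)/T}$ when $\ln r\le T\le\frac12\sqrt r$.

**2.3. Randomized methods.**

THEOREM 4 (Randomized lower bound). *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, $1\le k<m$ and $1\le T\le q^2m^{3/10}$. Define $\eta>0$ by*
$$\eta^2=\begin{cases}\min\Big\{\dfrac14,\ \dfrac{\ln(m/k)}{100\,T}\Big\},&k\le m/100,\\[2ex] \dfrac1{8T\ln(20/q)},&k>m/100,\end{cases}$$
*and put $\varepsilon=q\eta/22$.*

*There is a distribution over linear programs in $\mathcal P_m$ for which the following holds when the oracle returns the optimal solution of least Euclidean norm. For every randomized method, with probability at least $1/2$, each call has optimal value at most $v(0)-\varepsilon/2$ and the output has violation at least $\varepsilon$. In particular, $R(m,k,T)\ge\varepsilon/2$.*

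Hence, for $m\ge m_0$, $1\le k\le m/2$ and $T\le\frac14m^{3/10}$, both $R$ and $E$ have the order $\min\{1,\sqrt{\ln(m/k)/T}\}$. For $k>m/2$ we have $q^2\le\Lambda\le2q^2$. In that case Theorem 4 falls short of the deterministic term $q/\sqrt T$ by a factor of order $\sqrt{\ln(20/q)}$.

**2.4. High accuracy.**

THEOREM 5 (Reduction to a fixed subset). *Let $1\le k<m$, $T\ge1$ and $d=\max\{1,\lfloor r/2\rfloor\}$.*

(a) *There is $c(m,k)>0$, independent of $T$, such that*
$$\frac{c(m,k)}T\,E(r,0,T)\le E(m,k,T)\le E(r,0,T).$$

(b) *$E(m,k,T)\ge E(d,0,T)/(640\,m^3T)$.*

(c) *For $0<\varepsilon\le(6m)^{-6}$, the least $T$ with $E(m,k,T)\le\varepsilon$ is $\Theta(r\ln(1/\varepsilon))$, with absolute constants.*

By (a), the optimal ratio of geometric convergence is exactly the one attainable with a fixed subset.

## 3. Proofs for deterministic methods

**3.1. Proof of Theorem 1.** Write $\Lambda=\Lambda(m,k)$ and $\eta=\sqrt{\ln(m/k)/(qT)}$.

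Suppose first that $\eta>1$. If $k\ge m/2$, then $\ln(m/k)\le2q$, so $T=1$. If $k<m/2$, then $\Lambda/T=q^2\eta^2>1/4$. In both cases the asserted bound exceeds 1. We may therefore assume $\eta\le1$.

Maintain a score vector $s\in\mathbb R^m$, initially zero. At call $t$, let $S$ index the $k$ largest scores. Put
$$\pi_i=e^{\eta s_i}\Big/\sum_je^{\eta s_j},\qquad u_{t,i}=2\pi_i\quad(i\in D).$$
On receiving $x_t$, add $g_i(x_t)$ to $s_i$ for $i\in D$ only. Output the average $\bar x$ of the answers.

The $k$th largest score never decreases. Let $b\ge0$ be its final value. A score changes only when it is at most the current $k$th largest, so no score ever exceeds $b+1$. Since $g_i(x_t)\le0$ whenever $i$ is kept, convexity gives
$$\operatorname{viol}(\bar x)\le(b+1)/T.\tag{2}$$

Let $\Phi=\eta^{-1}\ln\sum_ie^{\eta s_i}$. The set $D$ carries the $r$ smallest weights, so $\pi(D)\le q$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we see that call $t$ increases $\Phi$ by at most $\frac12u_t\cdot g(x_t)+\eta q$. Initially $\Phi=\eta^{-1}\ln m$, and finally $\Phi\ge b+\eta^{-1}\ln k$. Thus
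$$\sum_tu_t\cdot g(x_t)\ge2(b-B),\qquad B=\eta^{-1}\ln(m/k)+\eta qT=2\sqrt{\Lambda T}.$$

Weak duality and convexity now give $T(f(\bar x)-v(0))\le2(B-b)\le2B$. By (1) and (2), the left side is at least $-(b+1)$. Hence $b\le2B+1$, and the error is at most $(2B+2)/T$. ∎

**3.2. Proof of Theorem 2.** We construct a probability vector $\theta$ that proves every combination of the answers infeasible. Its entropy is controlled so that the method cannot keep most of its mass in the subproblem.

Put $p=1-K/m$ and $H(\theta)=\sum_i\theta_i\ln(m\theta_i)$.

LEMMA 1. *If $\theta$ is a probability vector and $H(\theta)\le\frac17\ln(m/K)$, then $\theta(I)\ge p/2$ for every set $I$ of $m-K$ indices.*

*Proof.* Let $h(a,p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}$. The log-sum inequality gives $H(\theta)\ge h(\theta(I),p)$, and $h(\cdot,p)$ is strictly decreasing on $[0,p]$. With $z=1/(1-p)\ge1$,
$$\frac{d}{dp}\,h(p/2,p)=\frac{z-\ln(1+z)}2\ge\frac{1-\ln2}2\,z\ge\frac z7.$$
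Integration gives $h(p/2,p)\ge\frac17\ln(m/K)$, and the lemma follows. ∎

Fix $c_1<\dots<c_T$ in $[-\varepsilon,-\varepsilon/2]$. We shall choose $z_1,\dots,z_T\in[-1,1]^m$ and put
$$X_t=\operatorname{conv}\{0,(c_1,z_1),\dots,(c_t,z_t)\},\qquad X=X_T.$$
Starting from the uniform vector $\theta^0$, we also maintain a positive probability vector $\theta^t$ with
$$\theta^t\cdot z_j=\varepsilon\quad(j\le t),\qquad H(\theta^t)\le2t\varepsilon^2/p.\tag{3}$$
Since $2T\varepsilon^2/p\le\frac18\ln(m/K)$, Lemma 1 applies to every $\theta^t$.

*Choice of $z_t$.* Let $(S_t,u_t)$ be call $t$, and write $\theta=\theta^{t-1}$. The vectors $\hat u_j$ for $j<t$ were fixed at earlier calls, as explained below. Consider the equations
$$z_i=0\ \ (i\in S_t),\qquad u_t\cdot z=0,\qquad\theta\cdot z=0,$$
$$\hat u_j\cdot z=0,\qquad(\theta\circ z_j)\cdot z=0\qquad(j<t).$$
There are at most $K$ of them. Let $z_t$ be a vertex of the intersection of their solution space with $[-1,1]^m$. At least $m-K$ of its coordinates are $\pm1$. By Lemma 1,
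$$\mu=\sum_i\theta_iz_{t,i}^2\ge p/2.$$
Replacing $z_t$ by $-z_t$ if necessary, arrange that $\sum_i\theta_iz_{t,i}\ln(m\theta_i)\le0$.

Put $a=\varepsilon/\mu\le1/2$ and $\theta^t_i=\theta_i(1+az_{t,i})$. The equations show that $\theta^t$ is a positive probability vector satisfying the first part of (3). The choice of sign and the inequality $\ln(1+z)\le z$ give
$$H(\theta^t)-H(\theta)\le\sum_i\theta_i(1+az_{t,i})\,az_{t,i}=\varepsilon^2/\mu\le2\varepsilon^2/p.$$
This proves (3).

*The answer.* Answer call $t$ by an optimal solution of (L) over $X_t$. Its value $V_t$ is at most $c_t$, since $(c_t,z_t)$ is feasible with that value. Linear programming duality supplies $\hat u_t\ge0$, equal to $u_t$ outside $S_t$, such that
$$x_0+\hat u_t\cdot y\ge V_t\quad\text{on }X_t.$$
This inequality is strict at the origin. It is also strict at each later generator, because $c_s+\hat u_t\cdot z_s=c_s>c_t$ for $s>t$.

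When $y_i\le0$ on $S_t$, we have $u_t\cdot y\ge\hat u_t\cdot y$. The answer therefore remains optimal over $X$, and no optimal solution puts weight on the origin.

*Conclusion.* Suppose that a point of $X$ puts total weight $\ell$ on the generators other than the origin. Then
$$\operatorname{viol}(x)\ge\theta^T\cdot y=\varepsilon\ell\ge-x_0.$$
Hence $v(0)=0$ and (1) holds. Every answer has $\ell=1$, and so does every convex combination of answers. ∎

*Remark.* The bound on the violation survives if a call may minimize $f+u\cdot g+\psi(Ag)$. Here $A$ is any $k\times m$ matrix, and $\psi$ is a proper convex function that is polyhedral or finite-valued, with $\psi(0)$ finite. This covers surrogate constraints, relaxed right-hand sides, and augmented Lagrangean terms on $k$ constraints.

To see this, replace the equations on $S_t$ by $Az=0$. Take $\hat u_t=u_t+A^\top\pi$, where $\pi$ is an optimal Fenchel multiplier for the subproblem over $X_t$. Then $\hat u_t\cdot z_t=0$, so $x_0+\hat u_t\cdot y$ is again larger at the origin and at all later generators than at $(c_t,z_t)$.

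**3.3. Proof of Theorem 3.** The term $1/T$ needs a separate example.

LEMMA 2. *If $T\le r/2$, then $R(m,k,T)\ge1/(2T)$.*

*Proof.* Take $f\equiv0$. Let $y$ range over all differences $a-b$ of probability vectors with $b_i\le1/r$ for every $i$. This program belongs to $\mathcal P_m$.

Given a call, let $j$ minimize $u_j$ over $D$, and let $I\subseteq D$ index $r$ largest entries of $u$ on $D$. Answer with $y^*=e_j-\mathbf 1_I/r$, where $e_j$ is the $j$th unit vector. This answer vanishes on $S$. Define $\hat u$ to equal $u$ on $D$ and $u_j$ on $S$. Every feasible $y$ satisfies
$$u\cdot y\ge\hat u\cdot y\ge\hat u\cdot y^*=u\cdot y^*,$$
so the answer is optimal.

Any convex combination of $T$ answers gives one of them weight at least $1/T$. It therefore has a coordinate of size at least $1/T-1/r\ge1/(2T)$. ∎

Under the hypothesis of Theorem 3,
$$\frac Km\le\frac km+\frac12\Big(1-\frac km\Big)\sqrt{\frac km}\le\sqrt{\frac km},\qquad1-\frac Km\ge\frac q2.$$
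Hence $\Lambda(m,K)\ge\Lambda/4$, where $\Lambda=\Lambda(m,k)$. Theorem 2 gives $E\ge\frac18\min\{q,\sqrt{\Lambda/T}\}$.

Either $q\ge1/2$ or $\Lambda\le2q^2$. In both cases it follows that $E\ge\frac1{16}\min\{1,\sqrt{\Lambda/T}\}$. Together with Lemma 2, this gives $e\le2E+16E$. The upper bound follows from Theorem 1 and $E\le1$. ∎

## 4. Proof for randomized methods

The program must now be fixed before the kept sets are known. We replace each point $z_s$ by a polytope in which any coordinate can be set to zero. These polytopes are given decreasing slack, so that each call reveals at most one more of them.

**4.1. Random weights.** Let $z_1,\dots,z_T$ be independent and uniform on $\{-1,1\}^m$. Put
$$\theta^0_i=1/m,\qquad\theta^t_i=\theta_i^{t-1}(1+\eta z_{t,i}),\qquad\sigma^2=10e^{\eta^2T}/m.$$
In both cases of Theorem 4 we have $\eta\le1/2$, $\sigma^2\le20m^{-0.99}$ and $1/\eta=O(\sqrt{T\ln m})$.

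LEMMA 3. *For large $m$, with probability at least $0.7$, the following hold for all $0\le t\le T$ and all $D$ with $|D|\ge r$:*
$$\|\theta^t\|_2\le\sigma,\qquad0.9\le\|\theta^t\|_1\le1.1,\qquad\theta^t(D)\ge q/4.$$

*Proof.* The submartingale $\|\theta^t\|_2^2$ has final mean $(1+\eta^2)^T/m$. By Doob's inequality, the first assertion fails with probability at most $0.1$. The martingale $\|\theta^t\|_1$ has mean 1 and final variance at most $e^{\eta^2T}/m$. So the second assertion fails with probability $o(1)$.

If $k\le m/100$, the third assertion follows from the first two, because
$$\theta^t(S)\le\sqrt k\,\sigma\le\sqrt{10(k/m)^{0.99}}<1/3.$$

If $k>m/100$, use $\ln(m\theta^t_i)\ge\eta\sum_{s\le t}z_{s,i}-\eta^2T$ and $\eta^2T<0.05$. These show that $\theta_i^t<1/(2m)$ requires $\eta\sum_{s\le t}z_{s,i}<-1/2$. By the maximal form of Hoeffding's inequality [9], this happens for some $t$ with probability at most $e^{-1/(8\eta^2T)}=q/20$. By Markov's inequality, with probability at least $0.9$ it happens for at most $r/2$ indices. In that event $\theta^t(D)\ge q/4$. ∎

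**4.2. The program.** Fix $c_1<\dots<c_T$ in $[-\varepsilon,-\varepsilon/2]$, and put
$$\beta=6\sqrt{T\ln m},\qquad\gamma=\beta\sigma,\qquad\mu=q/10,\qquad\tau_s=(T-s)\lceil\beta\sqrt m\rceil.$$
Since $T\le q^2m^{3/10}$, we have
$$\tau_1\sigma^2=O(q^3m^{-0.04}\sqrt{\ln m}),\qquad\gamma(T+1/\eta)=O(q^3m^{-0.045}\ln m).$$
Therefore, for large $m$,
$$\sigma\sqrt{\tau_1}\le q/40,\qquad\gamma(T+1/\eta)\le\mu/2.\tag{4}$$

Define $a_0=\theta^0$ and $a_j=\theta^{j-1}\circ z_j$ for $j\ge1$. Define
$$B_s=\Big\{y\in[-1,1]^m:\ \sum_i(z_{s,i}y_i)^-\le\tau_s\Big\}.$$
The polytope $X$ consists of the points $(x_0,y)$ for which there are $\lambda_1,\dots,\lambda_T\ge0$, with sum $\ell\le1$, such that
$$x_0=\sum_s\lambda_sc_s,\qquad y\in\sum_s\lambda_sB_s,$$
$$(\mathrm C_j)\qquad a_j\cdot y\ge\mu\lambda_j-\gamma\ell\qquad(j=0,\dots,T).$$
Here $\lambda_0=0$.

We have $\theta^T=a_0+\eta\sum_{j\ge1}a_j$. By (4), every point of $X$ satisfies $\theta^T\cdot y\ge\eta\mu\ell/2$. On the event of Lemma 3 it follows that
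$$\operatorname{viol}(x)\ge\varepsilon\ell\ge-x_0.\tag{5}$$
On that event the program belongs to $\mathcal P_m$ and $v(0)=0$. Off that event, substitute any fixed linear program from $\mathcal P_m$.

**4.3. Minimization over one polytope.** Fix $S$, and let $B_s^S=\{y\in B_s:y_i\le0\ (i\in S)\}$. We first note that
$$y\in\sum_s\lambda_sB_s\ \text{ and }\ y_i\le0\ (i\in S)\quad\Longrightarrow\quad y\in\sum_s\lambda_sB_s^S.\tag{6}$$
Indeed, in each coordinate $i\in S$, set the positive summands to zero and shrink the negative ones by a common factor to restore the sum. Moving coordinates toward zero preserves membership in $B_s$.

Let $\xi$ be a cost vector. Call an index $i$ *live* if $\xi_i>0$, or if $i\in D$ and $\xi_i<0$. List the live indices as $i_1,\dots,i_J$ in decreasing order of $|\xi_i|$, breaking ties by index. Call a live index *opposed* for $s$ if $\xi_iz_{s,i}>0$.

One minimizer $G_s(\xi)$ of $\xi\cdot y$ over $B_s^S$ has the following coordinates:

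- $-z_{s,i}$ on the first $\tau_s$ opposed indices, or on all of them if there are fewer;
- $0$ on the other opposed indices and on the indices of $S$ that are not live;
- $z_{s,i}$ on all remaining indices.

Let $N_s(n)$ count the opposed indices among $i_1,\dots,i_n$. Summation by parts, with $\xi_{i_{J+1}}=0$, gives
$$\min_{y\in B^S_s}\xi\cdot y=-\sum_{n=1}^J|\xi_{i_n}|+\sum_{n=1}^J\big(|\xi_{i_n}|-|\xi_{i_{n+1}}|\big)\big(N_s(n)-\tau_s\big)^+.\tag{7}$$

Both $G_s(\xi)$ and $N_s$ depend on $\xi$ only through its *pattern*. By this we mean the signs of the $m^2$ linear forms $\xi_i$ and $\xi_i\pm\xi_j$, $i<j$. The usual count of faces of a hyperplane arrangement shows that a subspace of dimension at most $T+1$ contains at most $(2m^2+1)^{T+1}\le m^{6T}$ patterns.

**4.4. A simulated run.** Fix the random choices of the method. For its call $t$, define two modifications of the subproblem (L):

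- $(\mathrm L')$ imposes only $(\mathrm C_0),\dots,(\mathrm C_t)$ and requires $\lambda_s=0$ for $s>t$.
- $(\mathrm L'')$ imposes only $(\mathrm C_0),\dots,(\mathrm C_{t-1})$ and allows every $\lambda_s$.

In the *simulated run*, call $t$ is answered by the least-norm optimal solution $(x_0^t,y^t)$ of $(\mathrm L')$. By induction, call $t$ depends only on $z_1,\dots,z_{t-1}$, and its answer depends only on $z_1,\dots,z_t$. In particular, the set $S$ at call $t$ and the subspace
$$U_t=\operatorname{span}\{u_t,a_0,\dots,a_{t-1}\}$$
are independent of $z_t,\dots,z_T$.

LEMMA 4. *With probability $1-o(1)$, the following hold in the simulated run for all $t$ and all $\xi\in U_t$:*

(i) *$|N_s(n)-n/2|\le\beta\sqrt m/2$ for all $s\ge t$ and $n\le J$;*

(ii) *$|a_t\cdot G_s(\xi)|\le\beta\|\theta^{t-1}\|_2$ for all $s<t$;*

(iii) *$\big|\sum_{i\in D}\theta^{t-1}_i\operatorname{sign}(\xi_i)z_{t,i}\big|\le\beta\|\theta^{t-1}\|_2$;*

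(iv) *$|a_j\cdot y^t|\le\beta\|\theta^{j-1}\|_2$ for all $j>t$.*

*Proof.* Condition on $z_1,\dots,z_{t-1}$ for (i)–(iii), and on $z_1,\dots,z_{j-1}$ for (iv). For a fixed pattern, each assertion follows from an inequality $|w\cdot z|\le\beta\|w\|_2$, where $w$ is fixed and $z$ is a uniform sign vector. By Hoeffding's inequality, each such inequality fails with probability at most $2m^{-18T}$. There are at most $m^{6T+4}$ of them. ∎

**4.5. Proof of Theorem 4.** For large $m$, the events of Lemmas 3 and 4 occur together with probability at least $1/2$. Assume that they do. We show that the simulated answer to call $t$ is the true answer.

Let $\Pi$ be the orthogonal projection onto $U_t$. For $s>t$ we have $\tau_t-\tau_s\ge\beta\sqrt m$. Hence (i) gives $N_s(n)-\tau_s\ge N_t(n)-\tau_t$. By (7), every $\xi\in U_t$ has a minimum over $B_s^S$ at least as large as its minimum over $B_t^S$. A compact convex set is determined by the minima of linear functions over it, so
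$$\Pi B_s^S\subseteq\Pi B_t^S\qquad(s>t),\tag{8}$$
$$\Pi B_s^S=\Pi\operatorname{conv}\{G_s(\xi):\xi\in U_t\}\qquad(\text{all }s).\tag{9}$$

Take any optimal solution of $(\mathrm L'')$. By (6), write $y=\sum_s\lambda_sb_s$ with $b_s\in B_s^S$. The objective and the constraints $(\mathrm C_0),\dots,(\mathrm C_{t-1})$ involve $y$ only through $\Pi y$. We make three observations.

First, $\lambda_s=0$ for $s>t$. Otherwise (8) lets us transfer this weight to $B_t^S$ without changing $\Pi y$. This lowers $x_0$, since $c_t<c_s$.

Second, $\ell=1$. Otherwise we could put the unused weight on $0\in B_t^S$. This lowers $x_0$ and only loosens $(\mathrm C_0),\dots,(\mathrm C_{t-1})$. Putting all the weight on that point also shows that the optimal value is at most $c_t\le-\varepsilon/2$.

Third, some optimal solution satisfies $(\mathrm C_t)$. By (9), we may replace each $b_s$ by a convex combination of points $G_s(\xi)$ with the same projection. For $s<t$, (ii) gives $a_t\cdot G_s(\xi)\ge-\gamma$. For $s=t$, the product $z_{t,i}G_t(\xi)_i$ equals 1 whenever $i\in D$ and $\xi_iz_{t,i}\le0$. It equals $-1$ for at most $\tau_t$ indices and is otherwise nonnegative. By (iii), Lemma 3, the Cauchy–Schwarz inequality and (4),
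$$a_t\cdot G_t(\xi)\ge\tfrac12\theta^{t-1}(D)-\tfrac12\gamma-\sigma\sqrt{\tau_t}\ge\mu-\gamma.$$
The modified solution therefore satisfies $(\mathrm C_t)$.

It follows that $(\mathrm L')$ and $(\mathrm L'')$ have the same optimal value. So the simulated answer is optimal in $(\mathrm L'')$ and has $\ell=1$. By (iv), it also satisfies $(\mathrm C_j)$ for every $j>t$. It is therefore feasible in (L), and it is optimal there because $(\mathrm L'')$ is a relaxation of (L).

Conversely, every optimal solution of (L) is now optimal in $(\mathrm L'')$. By the first observation, it is then optimal in $(\mathrm L')$. The simulated answer is thus the least-norm optimal solution of (L).

By induction on $t$, the true run coincides with the simulated run. All its answers have $\ell=1$, so (5) gives the output a violation of at least $\varepsilon$. Averaging over the random choices of the method completes the proof. ∎

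## 5. Proof of the high-accuracy theorem

**5.1. Encoding a small program.** We spread $d$ constraints over $m$ constraints in such a way that keeping $k$ of them is of no use.

LEMMA 5. *Let $d\ge1$ and $\alpha>0$. Let $W$ be a nonnegative $d\times m$ matrix with row sums at most 1, such that*
$$\|(W^\top w)_D\|_1\ge\alpha\|w\|_1\qquad(w\in\mathbb R^d,\ |D|\ge r).\tag{10}$$
*Then $E(m,k,T)\ge\kappa\,E(d,0,T)$, where $\kappa=\alpha/(8T)$.*

*Proof.* Let $\mathcal A$ be a deterministic method for $(m,k)$. We build from it a method $\mathcal B$ for $(d,0)$. Let the program presented to $\mathcal B$ have objective $f^0$, constraints $h$, optimal value $v^0$ and an optimal solution $x^*$. Put $\beta_s=1-(s-1)/(2T)$ for $1\le s\le T+1$.

When $\mathcal A$ makes its call $t$, say $(S,u)$, let $w_t$ minimize
$$\rho(w)=\|(u-W^\top w)_D\|_1$$
over $w\ge0$. Method $\mathcal B$ calls its own oracle with the multiplier $w_t$ and receives $x_t$. Put $c_t=f^0(x_t)$ and $p_t=h(x_t)$.

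Let $X_t$ consist of the points $(x_0,y)$ such that, for some probability vector $(\lambda_1,\dots,\lambda_t)$,
$$x_0=\kappa\sum_s\lambda_sc_s,\qquad\|y\|_\infty\le\sum_s\lambda_s\beta_s,\qquad Wy\ge\kappa\sum_s\lambda_sp_s.$$
Method $\mathcal B$ answers $\mathcal A$ with an optimal solution of (L) over $X_t$. This subproblem is feasible. Indeed, by (10) and separation, $\kappa p_t=Wy$ for some $y$ supported on $D$ with $\|y\|_\infty\le\kappa/\alpha\le1/8$.

For the analysis only, put $x_{T+1}=x^*$ and define $X=X_{T+1}$ in the same way. We claim that every answer remains optimal over $X$.

Dualize the constraints involving $W$. Since $W^\top w\ge0$, the coordinates in $S$ contribute zero. The optimal value of call $t$ over $X_n$, for $n\ge t$, is therefore
$$\max_{w\ge0}\ \min_{s\le n}F_s(w),\qquad F_s(w)=\kappa(c_s+w\cdot p_s)-\beta_s\rho(w).$$
Let $s>t$. The optimality of $x_t$ gives $c_s+w_t\cdot p_s\ge c_t+w_t\cdot p_t$. By (10) and the choice of $w_t$, we have $\|w-w_t\|_1\le2\rho(w)/\alpha$ for all $w\ge0$. Hence
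$$F_s(w)-F_t(w)\ge-2\kappa\|w-w_t\|_1+\frac{\rho(w)}{2T}\ge0.$$
The optimal values over $X_t$ and $X$ are thus equal, which proves the claim.

For a point $x=(x_0,y)\in X$ with weights $\lambda$, put $x_\lambda=\sum_s\lambda_sx_s$. Convexity and the hypotheses on $W$ give
$$\kappa f^0(x_\lambda)\le x_0,\qquad\kappa\,h_i(x_\lambda)\le\operatorname{viol}(x)\quad(1\le i\le d).\tag{11}$$
Condition (1) for the small program now yields $x_0\ge\kappa v^0-\operatorname{viol}(x)$. Also $(\kappa v^0,0)\in X$. So the program on $X$ belongs to $\mathcal P_m$ and has optimal value $\kappa v^0$.

The output of $\mathcal A$ lies in $X_T$. Let $\mathcal B$ output a corresponding point $x_\lambda$. By (11), its error is at most $1/\kappa$ times the error of $\mathcal A$. ∎

LEMMA 6. *A matrix as in Lemma 5 exists with $d=r$ and some $\alpha>0$. Another exists with $d=\max\{1,\lfloor r/2\rfloor\}$ and $\alpha=1/(80m^3)$.*

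*Proof.* Take $W=Z/m$, where the entries of $Z$ are independent and uniform on $[0,1]$. If $d=r$, then almost surely every $r\times r$ minor is nonzero. This gives the first assertion.

For the second assertion, the matrix with all entries $1/m$ serves when $r=1$. Let $r\ge2$, and put $\tau=r/(80m^2)$. If $\|w\|_\infty=1$, the coordinates of $Z^\top w$ are independent and have densities at most 1. The unit sphere of $\|\cdot\|_\infty$ has a $\tau/(2d)$-net with at most $(5d/\tau)^{r/2}$ points. The probability that $Z^\top w$ has $r$ coordinates in $[-\tau,\tau]$ for some net point $w$ is at most
$$\binom mr(2\tau)^r(5d/\tau)^{r/2}\le\big(\exp(2)/8\big)^{r/2}<1.$$
Choose $Z$ outside this event. Approximation by the net gives $\|(Z^\top w)_D\|_\infty\ge\frac\tau2\|w\|_\infty$ for all $w$ and all $|D|\ge r$. Hence (10) holds with $\alpha=\tau/(mr)$. ∎

**5.2. The rate for a fixed subset.** The next lemma is classical in substance [12], [13]. We prove it for the present measure of error.

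LEMMA 7. *For $d,T\ge1$,*
$$\frac{15^{-T/d}}{32d}\le E(d,0,T)\le4\big(1-\exp(-1)\big)^{T/d}.$$

*Proof of the upper bound.* Start with $U=\{u\ge0:\sum_iu_i\le2\}$. At call $t$, take for $u_t$ the centroid of the remaining set, and discard the points with $g(x_t)\cdot(u-u_t)<0$. If $g(x_t)=0$, then $x_t$ is optimal and we stop. By Grünbaum's theorem [8], a cut through the centroid leaves at most the fraction $1-\exp(-1)$ of the volume.

The function $\varphi(u)=\min_t[f(x_t)+u\cdot g(x_t)]$ is at most $v(0)$ at every discarded point. It is 1-Lipschitz in $\|\cdot\|_1$. If $(1-\exp(-1))^{T/d}<\delta\le1$, then every set $u+\delta(U-u)$ with $u\in U$ contains a discarded point. Thus $\varphi\le v(0)+4\delta$ on $U$.

By the minimax theorem, some convex combination $\bar x$ of the answers satisfies $f(\bar x)+2\operatorname{viol}(\bar x)\le v(0)+4\delta$. By (1), its error is at most $4\delta$.

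*Proof of the lower bound.* Identify a point $(x_0,y)$ with the affine function $u\mapsto x_0+u\cdot y$. Divide the calls into $J=\lceil T/d\rceil$ stages of $d$ calls each, adding arbitrary calls at the end if necessary. Put $b^0_i=1/(2d)$ and $\rho_j=5^{-j}/(4d)$.

At a call $u$ in stage $j$, where $0\le j<J$, choose an index $i$ that maximizes $|u_i-b_i^j|$ among those not yet chosen in this stage. Put $b_i^{j+1}=b_i^j\pm\rho_j$, on the side away from $u_i$. Create the two affine functions
$$u'\mapsto3^{-j}\big(\rho_j/2\pm(u'_i-b_i^{j+1})\big).$$
Answer with the function, among those created so far, that is smallest at $u$. Let $X$ be the convex hull of the origin and all the created points.

To check the answer, put $\zeta=\|u-b^{j+1}\|_\infty\ge\rho_j$. By the rule for choosing $i$, this norm is attained at an index already chosen. So the answer is no larger at $u$ than any function of stage $j$, and its value is at most $-3^{-j}\zeta/2<0$. All later centers are within $\rho_j/4$ of $b^{j+1}$. Hence every function of a later stage is at least $-\frac5{12}3^{-j}\zeta$ at $u$. The answer is therefore optimal over $X$.

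The vector $u^*=b^J$ is nonnegative and has $\|u^*\|_1\le1$. Every function of stage $j$ is at least $3^{-j}\rho_j/4\ge15^{-T/d}/(16d)$ at $u^*$. It follows that $v(0)=0$ and that (1) holds. It also follows that the output satisfies $f(\bar x)+\operatorname{viol}(\bar x)\ge15^{-T/d}/(16d)$. ∎

**5.3. Proof of Theorem 5.** Keeping a fixed set of $k$ constraints leaves a program in $\mathcal P_r$. This gives the upper bound in (a). The lower bounds in (a) and (b) follow from Lemmas 5 and 6.

The upper bound in (c) follows from (a) and Lemma 7. For the lower bound, combine (b) and Lemma 7 with $T\le d\,2^{T/d}$ and $d\le m/2$. This gives
$$E(m,k,T)\ge30^{-T/d}(6m)^{-5}.$$
If $E(m,k,T)\le\varepsilon\le(6m)^{-6}$, then $30^{T/d}\ge\varepsilon^{-1/6}$. Since $d\ge r/3$, part (c) follows. ∎

## 6. Relations to previous results

**6.1. Fixed subsets: Klein and Young [10].** Methods that price all the linking constraints attain error $\varepsilon$ with $O(\varepsilon^{-2}\ln m)$ subproblems; see Plotkin, Shmoys and Tardos [14] and the survey [1]. Klein and Young proved a matching lower bound for packing and covering programs over a range of the parameters. This is the closest earlier result, and we make no claim of novelty for the case $k=0$.

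Their argument counts the vertices needed to express an approximate solution. A subproblem that keeps $k$ constraints can return a combination of $k+1$ vertices. Applied here, their count must therefore be divided by $k+1$, and it says nothing once $k$ exceeds the order $\varepsilon^{-2}\ln m$. Theorems 2–4 remain effective when $k$ is a fixed fraction of $m$.

**6.2. Sampling and aggregation: [3], [5], [15].** Clarkson [3] keeps a changing sample of the constraints and drops the others. His bounds depend on the number of variables, which is unrestricted here. Ermoliev, Kryazhimskii and Ruszczyński [5] keep changing aggregates of the constraints. Subproblems with at most $k$ such aggregates fall under the remark in §3.2.

The potential in Theorem 1 is the standard one for exponential weights. A factor $\ln(m/k)$ also arises in soft-margin boosting [15]. There the $k$ worst constraints are treated by averaging, whereas Theorem 1 bounds the violation of every constraint.

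**6.3. Oracle lower bounds: Nemirovski and Yudin [13].** Constructing the instance during the run is their technique. Lemma 7 adapts their arguments and the primal recovery of [12]. The use of a vertex of a cube section in §3.2 comes from Beck and Fiala [2]. The gradual disclosure of random vectors in §4 follows the scheme of Woodworth and Srebro [16]. Condition (10) is a form of the erasure robustness studied by Fickus and Mixon [6].

For a linear program, a call amounts to exact maximization of the dual function over a block of $k$ multipliers. Related oracle models allow exact search over the span of earlier gradients [4], or first-order steps in one block [11]. We know of no earlier lower bound that covers freely chosen kept sets of size proportional to $m$.

## 7. Questions for further research

Three gaps remain.

First, Theorem 3 stops at $T=\frac r4\sqrt{k/m}$, and Theorem 5(c) begins at $\varepsilon=(6m)^{-6}$. Theorems 2 and 5(b) give lower bounds between these regimes, but we have not determined the exact order there.

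Second, for small $q$ the randomized lower bound loses a factor of order $\sqrt{\ln(20/q)}$. We do not know whether randomization can actually gain this factor. Nor have we extended Theorem 5 to randomized methods.

Third, the remark in §3.2 applies only to deterministic methods. The proof of Theorem 4 uses property (6), which depends on keeping individual constraints at right-hand side zero. It remains open whether random aggregation, or random perturbation of the right-hand sides of the kept constraints, can improve the rate $T^{-1/2}$.

## References

[1] S. Arora, E. Hazan and S. Kale, *The multiplicative weights update method: a meta-algorithm and applications*, Theory Comput., 8 (2012), pp. 121–164.

[2] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math., 3 (1981), pp. 1–8.

[3] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42 (1995), pp. 488–499.

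[4] Y. Drori and A. B. Taylor, *Efficient first-order methods for convex minimization: a constructive approach*, Math. Programming, 184 (2020), pp. 183–220.

[5] Yu. M. Ermoliev, A. V. Kryazhimskii and A. Ruszczyński, *Constraint aggregation principle in convex optimization*, Math. Programming, 76 (1997), pp. 353–372.

[6] M. Fickus and D. G. Mixon, *Numerically erasure-robust frames*, Linear Algebra Appl., 437 (2012), pp. 1394–1407.

[7] A. M. Geoffrion, *Duality in nonlinear programming: a simplified applications-oriented development*, SIAM Rev., 13 (1971), pp. 1–37.

[8] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10 (1960), pp. 1257–1261.

[9] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[10] P. Klein and N. E. Young, *On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms*, SIAM J. Comput., 44 (2015), pp. 1154–1172.

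[11] M. Li and P. Grigas, *Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling*, arXiv:2602.23727, 2026.

[12] A. Nemirovski, S. Onn and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res., 35 (2010), pp. 52–78.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, John Wiley, New York, 1983.

[14] S. A. Plotkin, D. B. Shmoys and É. Tardos, *Fast approximation algorithms for fractional packing and covering problems*, Math. Oper. Res., 20 (1995), pp. 257–301.

[15] M. K. Warmuth, K. Glocer and G. Rätsch, *Boosting algorithms for maximizing the soft margin*, Advances in Neural Information Processing Systems 20, 2007.

[16] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems 29, 2016.
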